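\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pdet}{\operatorname{pdet}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\MRCA}{\operatorname{MRCA}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}

\title[An additive log-det distance for mixtures]{An additive log-det distance for mixtures on non-ultrametric species trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under the multispecies coalescent, the log-det distance identifies a species tree if the tree is ultrametric or if all sites share one substitution process. It can fail when neither holds. We show that outgroup taxa can repair this failure exactly. Weighting each site by contrasts among outgroup sequences gives a block version of the distance. For a mixture of $m$ time-reversible processes on $k$ bases, with edge-dependent rates and arbitrary population histories, this distance is a tree metric on the ingroup whenever one observable matrix has maximal rank. No condition is placed on the ingroup's shape, edge lengths or rates. The rank condition holds generically for $10\lceil\log_4m\rceil$ suitably related outgroup taxa, and no method can succeed generically with $\log_km-4$ or fewer.
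\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We construct a variant of the log-det distance that is exactly additive for finite mixtures of substitution processes, in the presence of incomplete lineage sorting and without a molecular clock. It is computed from concatenated sequences. It compares two taxa at a time, but weights each site according to the bases seen there in a fixed set of outgroup taxa. No site is assigned to a class, and no rate matrix, edge length or population size is estimated.

The frequency matrix of a mixture is a sum, and the determinant of a sum rarely factors. A classical exception underlies Prony's method for exponential sums. If $f(t)=\sum_{i=1}^m w_ie^{-c_it}$, then the $m\times m$ determinant with entries $f(t+t_\alpha+t'_\beta)$ is a constant multiple of $e^{-t\sum_ic_i}$. Its logarithm is affine in $t$, although $\ln f$ is not. We let two sister groups of outgroup taxa play the part of the shifts $t_\alpha$ and $t'_\beta$. This turns a sum over classes into a product, and gives the 4-point equalities. The 4-point inequalities need a separate argument, since the coalescent couples the outgroup lineages to those of the ingroup. We obtain them from a positivity property of exchangeable lineages.

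\smallskip

The log-det distance \cite{Lake,Lockhart,Steel94} was designed for a single Markov process on a single tree. Dasarathy, Nowak and Roch \cite{DNR} found that distances between concatenated sequences can be additive under the coalescent. Allman, Long and Rhodes \cite{ALR} then proved that the log-det distance identifies the species tree in two settings: arbitrary finite mixtures of general time-reversible (GTR) classes on an ultrametric tree, and a single class on any tree. The first result has since been extended to ultrametric networks \cite{ABR}.

The two results cannot be combined. Example 11 of \cite{ALR} is a 2-class mixture on a non-ultrametric quartet for which the log-det distance is not additive and favors the wrong tree. Additive distances are available when sites differ only in rate and the rate distribution is known \cite{GuLi}. When it is unknown, pairwise comparisons need not determine the tree \cite{Steel09}. This suggests a question: \emph{can taxa other than the two being compared be used to make the log-det distance additive again?}

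\smallskip

Theorem \ref{thm:main} shows that they can. Its only hypothesis on the numerical parameters is that a matrix computed from the outgroup has maximal rank. For $m$ classes that differ only in rate, two sister groups of $m+1$ taxa suffice, provided the depths within each group are distinct. Six added taxa thus repair the example of \cite{ALR}. In general, $10\lceil\log_4m\rceil$ outgroup taxa suffice for generic parameters, and this is optimal up to a constant factor. For a broad class of trees, no outgroup needs to be known in advance.

Earlier results that use site patterns under the coalescent cover smaller models. Chifman and Kubatko \cite{CK} allow rate variation across sites on ultrametric trees, and Long and Kubatko \cite{LK} drop the clock for a single class. CASTER \cite{CASTER} allows rates to vary across both sites and edges, for special submodels of GTR. Here each class has its own GTR matrix and its own rate function on every edge.

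Without the coalescent, the closest work is that of Rhodes and Sullivant \cite{RS}, extended to other substitution models in \cite{KS}. They prove generic identifiability of trees and numerical parameters for mixtures with exponentially many classes. Their argument needs splits shared by all gene trees, which they note the coalescent does not provide. A different approach, for large trees, is in \cite{MR}. The idea of observing a hidden class through two auxiliary sets of variables comes from tensor and spectral methods \cite{AHHK,Chang,RS}. Those methods go on to decompose the mixture. The determinant lets us skip that step, and gives a closed formula valid for every ingroup.

\medskip

Section \ref{sec:defs} defines the model and the distance. Section \ref{sec:alg} contains the algebra and Section \ref{sec:single} the coalescent computations, which are combined in Section \ref{sec:main}. Section \ref{sec:sep} gives conditions under which the rank hypothesis holds. Section \ref{sec:unknown} treats trees with no known outgroup, Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:disc} discusses limitations.

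\section{Definitions and basic facts}\label{sec:defs}

\subsection{Coalescent and substitution processes}

Let $\sigma$ be a rooted binary species tree on a taxon set $X$, with positive edge lengths in generations and an infinite edge above the root. It need not be ultrametric. Each edge $e$ has a population function $N_e(t)>0$, bounded above, with $1/N_e$ integrable on finite intervals. Going back in time, each pair of lineages in $e$ coalesces at rate $1/N_e(t)$.

A \emph{class} consists of a rate matrix and rate functions. The rate matrix $Q$ is a $k\times k$ GTR matrix, $k\ge2$, with positive off-diagonal entries and stationary row vector $\pi$. The rate functions $\mu_e(t)>0$, one for each edge, are integrable on finite intervals. The base at the root of a gene tree is drawn from $\pi$, and bases evolve at rate $\mu_e(t)Q$ within $e$.

For a node $u$ of $\sigma$ with descendant $v$, let $t_{uv}$ be the integral of the rate functions along the path between them, and put
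$$M_{uv}=\exp(t_{uv}Q).$$
This matrix has positive determinant, and $\pi M_{uv}=\pi$.

The data contain one lineage from each taxon. In proofs we also sample lineages at other points of $\sigma$, and record the bases they carry there. A lineage sampled at a node enters the edge above that node. We use three standard properties of the model.
\begin{enumerate}
\item[(F1)] Lineages sampled at the same point are exchangeable.
\item[(F2)] Deleting a lineage from the sample marginalizes the joint distribution of bases.
\item[(F3)] Given the coalescent events below a point of an edge, the lineages that reach this point behave as a new sample taken there. Given also their bases, the substitutions below the point are independent of everything else.
\end{enumerate}
By (F3), a lineage that is alone on the path from $v$ up to $u$ may be replaced by a lineage sampled at $u$, whose base is then passed through $M_{uv}$.

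\subsection{Mixtures}

In the model $\mathcal N_m$ there are $m$ classes, with positive weights $w_1,\dots,w_m$ summing to 1. Each site is assigned a class and, independently, a gene tree. Quantities belonging to class $i$ carry the index $i$. The model $\mathcal N_1$ is the one called $\mathcal N$ in \cite[Section 7]{ALR}.

A mixture is \emph{proportional} if all classes have the same rate functions. It is a \emph{rate mixture} if, in addition, $Q_i=c_iQ$ for one matrix $Q$ and distinct $c_i>0$.

\subsection{Reference systems and the block log-det distance}\label{subsec:dist}

Let $A\subseteq X$ be a set of taxa, the \emph{ingroup}, with most recent common ancestor $\rho$. A \emph{reference system} $R$ for $A$ consists of $s\ge0$ pairs of taxon sets
$$R_l=\{x_{l,0},\dots,x_{l,b_l}\},\qquad R'_l=\{x'_{l,0},\dots,x'_{l,b'_l}\},\qquad l=1,\dots,s.$$
We require that $R_l$ and $R'_l$ descend from different children of a node $p_l$, and that the nodes $\rho,p_1,\dots,p_s$ are distinct, with none ancestral to another. Nothing else about the tree needs to be known.

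For a random site, let $\ee(x)\in\mathbb R^k$ be the indicator column vector of the base at taxon $x$. Stack the \emph{contrasts}
$$\ee(x_{l,\beta})-\ee(x_{l,0}),\qquad \beta=1,\dots,b_l,$$
into a vector $\xi_l\in\mathbb R^{kb_l}$, and let $\xi=\xi_1\otimes\dots\otimes\xi_s$. Define $\eta$ in the same way from the sets $R'_l$. For $a,b\in A$, possibly equal, put
$$B=\E\big[\xi\eta^T\big],\qquad B_{ab}=\E\big[\ee(a)\ee(b)^T\otimes\xi\eta^T\big].$$
Thus $B_{ab}$ is formed like the pairwise frequency matrix $F_{ab}=\E[\ee(a)\ee(b)^T]$, except that a site contributes $\xi\eta^T$ in place of 1.

Write $\pdet$ for the product of the non-zero singular values of a matrix. When $r=\rank B$ is positive, the \emph{block log-det distance} is
\begin{equation}\label{eq:dR}
d_R(a,b)=-\frac1{kr}\Big(\ln\pdet B_{ab}-\frac12\ln\big(\pdet B_{aa}\,\pdet B_{bb}\big)\Big).
\end{equation}
For $s=0$ we have $\xi=\eta=1$, and \eqref{eq:dR} is the usual log-det distance.

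We will see that $\rank B\le m(k-1)^s$ under $\mathcal N_m$. We say that $R$ \emph{separates the classes} if equality holds.

\subsection{Identifiability and inference}\label{subsec:inf}

Our theorems concern expected values, but lead directly to estimators. Given $n$ independent sites, or $n$ independent genes of a fixed length, estimate $B$ and $B_{ab}$ by averages over sites. The errors are $O(n^{-1/2})$ in probability, and by Weyl's inequality so are the errors in the singular values. Discarding singular values below $n^{-1/4}$ therefore gives consistent estimates of $r$ and of $d_R$. This does not require knowing $m$. If $d_R$ is a tree metric with positive edge lengths, Neighbor Joining then recovers its topology with probability tending to 1 \cite{Atteson}.

A property holds \emph{generically} on a connected open parameter set if it holds outside the zero set of a non-zero real-analytic function. The exceptions then have measure zero. A lower bound on the rank of an analytic matrix function holds generically once it holds at one point.

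\section{Two algebraic lemmas}\label{sec:alg}

The first lemma describes sums whose determinants factor. Given matrices $\phi_1,\dots,\phi_m$ of the same size, their \emph{stack} is the matrix obtained by placing them one above another.

\begin{lemma}\label{lem:sum}
Let $\phi_i$ and $\psi_i$, $i=1,\dots,m$, be matrices with $h$ rows, whose stacks $\phi$ and $\psi$ both have rank $mh$. Then there is a constant $c>0$ such that
$$\pdet\Big(\sum_{i=1}^m(I_k\otimes\phi_i)^T\,G_i\,(I_k\otimes\psi_i)\Big)=c\prod_{i=1}^m|\det G_i|$$
for all invertible $kh\times kh$ matrices $G_1,\dots,G_m$.
\end{lemma}

\begin{proof}
The sum equals $L^TGL'$, where $G=\diag(G_1,\dots,G_m)$ and $L$, $L'$ are the stacks of the $I_k\otimes\phi_i$ and the $I_k\otimes\psi_i$. Up to the order of their rows, $L$ and $L'$ are $I_k\otimes\phi$ and $I_k\otimes\psi$, so both have full row rank.

Write $L=DU$ and $L'=D'U'$, where $D,D'$ are invertible and $U,U'$ have orthonormal rows. The non-zero singular values of $L^TGL'$ are the singular values of the invertible matrix $D^TGD'$. Their product is $|\det D\det D'|\,|\det G|$.
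\end{proof}

The second lemma is the one-class case of \cite[Lemma 4]{ALR}.

\begin{lemma}\label{lem:order}
Let $F$ and $G$ be symmetric. If $G$ is positive definite, and $F-G$ is positive semidefinite and non-zero, then $\det F>\det G$.
\end{lemma}

\begin{proof}
The eigenvalues of $G^{-1/2}FG^{-1/2}=I+G^{-1/2}(F-G)G^{-1/2}$ are at least 1, and one of them exceeds 1.
\end{proof}

\section{Weighted frequency matrices for a single class}\label{sec:single}

Throughout this section we fix one class. In \cite{ALR}, pairwise frequency matrices are compared by diagonalizing them simultaneously. That is no longer available once reference lineages are present, and we use exchangeability in its place. The next proof adapts the familiar argument that the terms of an infinite exchangeable sequence cannot be negatively correlated.

\begin{lemma}\label{lem:pos}
Let $p_1,\dots,p_s$ be distinct nodes, none ancestral to another. Sample two lineages at each $p_l$, with bases $Z_l$ and $Z'_l$. Sample finitely many further lineages, possibly none, at nodes that are not at or below any $p_l$, and let $Y$ be their vector of bases. Then for each value $y$, the $k^s\times k^s$ matrix
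$$S_y(z,z')=\PP(Y=y,\ Z=z,\ Z'=z')$$
is symmetric positive definite.
\end{lemma}

\begin{proof}
Only the two lineages sampled at $p_l$ enter the edge $e_l$ above $p_l$. Let $T_l$ be their time of coalescence in $e_l$, with $T_l=\infty$ if they do not coalesce there. Condition on $T=(T_1,\dots,T_s)$.

For $n\ge2$, construct vectors $Z^{(1)},\dots,Z^{(n)}$ jointly with $Y$, by replacing the pair at each $p_l$ as follows.
\begin{itemize}
\item If $T_l<\infty$, sample one lineage at time $T_l$ in $e_l$. Starting from its base, run the substitution process down to $p_l$ independently $n$ times.
\item If $T_l=\infty$, sample $n$ lineages at the top of $e_l$. Starting from each of their bases, run the substitution process independently down to $p_l$.
\end{itemize}
By (F1)--(F3), each triple $(Y,Z^{(i)},Z^{(j)})$ with $i\ne j$ has the conditional distribution of $(Y,Z,Z')$ given $T$. In particular, that distribution is symmetric in $Z$ and $Z'$. For any real function $f$,
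$$0\le\E\Big[1_{Y=y}\Big(\sum_{i=1}^nf(Z^{(i)})\Big)^2\Big]\le n\max f^2+n(n-1)\,\E\big[1_{Y=y}f(Z)f(Z')\mid T\big].$$
Dividing by $n(n-1)$ and letting $n\to\infty$ shows that the conditional version of $S_y$ is positive semidefinite for every $T$.

With positive probability, all the $T_l$ are finite. In that case let $W$ be the vector of bases at the $s$ points of coalescence. The conditional version of $S_y$ is then
$$K^T\diag\big(\PP(Y=y,\ W=\cdot\mid T)\big)K,$$
where $K$ is a Kronecker product of invertible Markov matrices. The diagonal entries are positive. Indeed, each lineage of $(Y,W)$ travels for a positive time before it next coalesces, and $\exp(tQ)$ has positive entries for $t>0$. So this matrix is positive definite, and averaging over $T$ proves the claim.
\end{proof}

Now fix an ingroup and a reference system, and let $Z,Z'$ be the bases of pairs of lineages sampled at its nodes $p_1,\dots,p_s$. Let $H_0$ be a $k\times(k-1)$ matrix whose columns form a basis of $\{f:\pi f=0\}$. Put $H=H_0^{\otimes s}$, which has $h=(k-1)^s$ independent columns.

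Let $v$ be a node at or below $\rho$. If $v$ is internal, let $Y,Y'$ be the bases of two lineages sampled at $v$. If $v$ is a leaf, let $Y=Y'$ be the base of one lineage sampled there. Define
$$P_v\big((y,z),(y',z')\big)=\PP(Y=y,\ Z=z,\ Y'=y',\ Z'=z'),\qquad J_v=(I_k\otimes H)^TP_v\,(I_k\otimes H).$$

\begin{lemma}\label{lem:mono}
Each $J_v$ is symmetric positive definite. If $u$ is at or below $\rho$ and $v$ is a child of $u$, then
$$\det J_v>(\det M_{uv})^{2h}\det J_u.$$
\end{lemma}

\begin{proof}
For internal $v$, Lemma \ref{lem:pos} applied to the nodes $v,p_1,\dots,p_s$ shows that $P_v$ is symmetric positive definite. For a leaf, $P_v$ is block diagonal, and the same lemma applies to each block. This gives the first claim.

Write $P_u$ as a $k\times k$ array of blocks $S_{yy'}$. Each block is symmetric positive definite by Lemma \ref{lem:pos}, and $S_{yy'}=S_{y'y}$ by (F1). By (F2), $S_y=\sum_{y'}S_{yy'}$ is the corresponding matrix for one lineage sampled at $u$. Let $g_y$ be row $y$ of $M_{uv}$, written as a column, so that
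$$(M_{uv}\otimes I)^TP_u(M_{uv}\otimes I)=\sum_{y,y'}g_yg_{y'}^T\otimes S_{yy'}.$$

Let $q>0$ be the probability that the two lineages sampled at $v$ coalesce before reaching $u$. If $v$ is a leaf, regard them as coalescing at once, so that $q=1$. Let $K_y$ be the joint distribution of their bases at $v$, given that they coalesce below $u$ and that their ancestor carries $y$ at $u$. If we also condition on the time and the base at the coalescence, the two bases at $v$ are independent, with a common distribution $g$. Hence $K_y=\E[gg^T]$ with $\E[g]=g_y$, and $K_y-g_yg_y^T$ is a covariance matrix.

By (F3),
$$P_v=q\sum_yK_y\otimes S_y+(1-q)\sum_{y,y'}g_yg_{y'}^T\otimes S_{yy'}.$$
It follows that $P_v-(M_{uv}\otimes I)^TP_u(M_{uv}\otimes I)$ equals
\begin{equation}\label{eq:diff}
q\sum_y(K_y-g_yg_y^T)\otimes S_y+q\sum_{y<y'}(g_y-g_{y'})(g_y-g_{y'})^T\otimes S_{yy'}.
\end{equation}
Therefore $J_v-(M_{uv}\otimes I_h)^TJ_u(M_{uv}\otimes I_h)$ is given by \eqref{eq:diff} with each $S$ replaced by the positive definite matrix $H^TSH$. Every term is positive semidefinite. The terms of the second sum are non-zero, because $M_{uv}$ has distinct rows. Lemma \ref{lem:order} now gives the inequality.
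\end{proof}

It remains to express the observable matrices through the $J_v$. Define the $k\times kb_l$ matrix
$$\Phi_l=\big[\,M_{p_lx_{l,1}}-M_{p_lx_{l,0}}\ \big|\ \cdots\ \big|\ M_{p_lx_{l,b_l}}-M_{p_lx_{l,0}}\,\big].$$
Since $\pi\Phi_l=0$, its columns lie in the column space of $H_0$. Thus $\Phi=\Phi_1\otimes\dots\otimes\Phi_s$ can be written uniquely as $H\phi$, where $\phi$ has $h$ rows. Define $\Psi=H\psi$ in the same way from the sets $R'_l$.

\begin{lemma}\label{lem:factor}
Let $a,b\in A$, possibly equal, and let $v=\MRCA(a,b)$. For a single class,
$$B_{ab}=(M_{va}\otimes\phi)^TJ_v\,(M_{vb}\otimes\psi).$$
Moreover $B=\phi^TJ\psi$ for some symmetric positive definite $h\times h$ matrix $J$.
\end{lemma}

\begin{proof}
Expand the contrasts. Each entry of $B_{ab}$ becomes a signed sum of pattern probabilities, each involving $a$, $b$, and one taxon from each of the sets $R_l$ and $R'_l$. By (F2), such a probability may be computed using only those lineages.

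The lineages of $a$ and $b$ are then alone until they reach $v$. The two lineages from $R_l$ and $R'_l$ are alone until they reach $p_l$. Applying (F3) and collecting the signed terms gives
$$B_{ab}=(M_{va}\otimes\Phi)^TP_v\,(M_{vb}\otimes\Psi).$$
Substituting $\Phi=H\phi$ and $\Psi=H\psi$ proves the first formula. In the same way $B=\Phi^TS\Psi$, where $S$ is the joint distribution of $Z$ and $Z'$. By Lemma \ref{lem:pos} we may take $J=H^TSH$.
\end{proof}

\section{Main result for non-ultrametric species trees}\label{sec:main}

We return to mixtures. From here on, $\phi_i$ and $\psi_i$ are the matrices of Lemma \ref{lem:factor} for class $i$, and $\phi$ and $\psi$ are their stacks.

\begin{thm}\label{thm:main}
Consider the model $\mathcal N_m$ on any species tree, with an ingroup $A$ and a reference system $R$ of $s$ pairs. Then $\rank B\le m(k-1)^s$. If equality holds, there are numbers $\ell_e>0$, one for each edge below $\rho$, such that
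$$d_R(a,b)=\sum_{e\text{ on the path from }a\text{ to }b}\ell_e\qquad\text{for all }a,b\in A.$$
In particular, $d_R$ identifies the unrooted species tree topology on $A$, and the estimator of Section \ref{subsec:inf} is statistically consistent.
\end{thm}

\begin{proof}
By Lemma \ref{lem:factor},
$$B=\phi^T\diag(w_1J^1,\dots,w_mJ^m)\,\psi.$$
The middle factor is invertible, of size $mh$. So $\rank B\le mh$, with equality exactly when $\phi$ and $\psi$ both have rank $mh$. Assume equality, so that $r=mh$.

With $v=\MRCA(a,b)$, Lemma \ref{lem:factor} also gives
$$B_{ab}=\sum_{i=1}^m(I_k\otimes\phi_i)^TG_i\,(I_k\otimes\psi_i),\qquad G_i=w_i(M^i_{va}\otimes I_h)^TJ^i_v\,(M^i_{vb}\otimes I_h).$$
The $G_i$ are invertible by Lemma \ref{lem:mono}. Put
$$\Delta_v=\sum_i\ln\det J^i_v,\qquad\delta_{uv}=-h\sum_i\ln\det M^i_{uv},$$
and note that $\delta$ is additive along descending paths. By Lemma \ref{lem:sum}, there is a constant $C$, independent of $a$ and $b$, with
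\begin{equation}\label{eq:logpdet}
\ln\pdet B_{ab}=C+\Delta_v-\delta_{va}-\delta_{vb}.
\end{equation}
For $a=b$ this reads $\ln\pdet B_{aa}=C+\Delta_a$. Substituting in \eqref{eq:dR},
$$kr\,d_R(a,b)=\Big(\frac{\Delta_a-\Delta_v}2+\delta_{va}\Big)+\Big(\frac{\Delta_b-\Delta_v}2+\delta_{vb}\Big).$$

For an edge $e$ from $u$ to its child $u'$, define
$$\ell_e=\frac1{kr}\Big(\frac{\Delta_{u'}-\Delta_u}2+\delta_{uu'}\Big)=\frac1{2kr}\sum_{i=1}^m\ln\frac{\det J^i_{u'}}{(\det M^i_{uu'})^{2h}\det J^i_u}.$$
These numbers telescope along the paths from $v$ to $a$ and from $v$ to $b$, and their total is $d_R(a,b)$. They are positive by Lemma \ref{lem:mono}.
\end{proof}

\begin{remark}
The case $s=0$, $m=1$ is \cite[Theorem 12]{ALR}. In general, the lengths $\ell_e$ do not depend on the class weights. If, within each class, the reference bases were independent of the ingroup bases, then each $J^i_v$ would be a Kronecker product. The distance $d_R$ would then be the unweighted average of the $m$ single-class log-det distances.
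\end{remark}

\begin{remark}\label{rem:inv}
Let $s\ge1$. Invariable sites have $\xi=0$, and a class in which all taxa of some $R_l$ are equidistant from $p_l$ has $\Phi=0$. Neither contributes to $B$ or $B_{ab}$. Any number of such classes may be added to the mixture without being counted in $m$.
\end{remark}

\begin{remark}
The proof does not use reversibility, and it needs a common stationary distribution only on the edges below the nodes $p_l$. Elsewhere, including in the ingroup, each class may have a different rate matrix with positive off-diagonal entries on every edge. The classes may also have different population functions.
\end{remark}

\section{Reference systems that separate the classes}\label{sec:sep}

The \emph{depth} of a taxon $x\in R_l\cup R'_l$ in class $i$ is $t^i_{p_lx}$. We have seen that $R$ separates the classes exactly when $\phi$ and $\psi$ have full row rank. This depends only on the $Q_i$ and the depths of the reference taxa. In a proportional mixture the depths are the same in all classes, and there are explicit sufficient conditions.

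\begin{prop}\label{prop:explicit}
For a proportional mixture, a reference system with one pair $R_1,R'_1$ separates the classes in each of the following cases.
\begin{enumerate}
\item The mixture is a rate mixture, and each of $R_1,R'_1$ has at least $m+1$ distinct depths.
\item No two of the $Q_i$ share a non-zero eigenvalue, and each of $R_1,R'_1$ has at least $m(k-1)+1$ distinct depths.
\end{enumerate}
\end{prop}

\begin{proof}
We treat $\phi$, as the argument for $\psi$ is the same. In each class, $\alpha\mapsto\alpha H_0$ is a bijection from the row vectors with $\alpha\one=0$ to $\mathbb R^{k-1}$. A linear relation among the rows of $\phi$ is therefore a choice of row vectors $\alpha_i$, with $\alpha_i\one=0$, such that
$$g(t)=\sum_{i=1}^m\alpha_i\exp(tQ_i)$$
takes one value $g_0$ at all depths of $R_1$. We must show that every $\alpha_i$ is zero.

Since $\alpha_i\one=0$, only the non-zero eigenvalues of $Q_i$ occur as exponents in $\alpha_i\exp(tQ_i)$. Recall that a real exponential sum with $n$ distinct exponents and $n$ distinct real zeros has all coefficients zero.

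In case (2), each coordinate of $g(t)-g_0$ has at most $m(k-1)+1$ exponents, so all its coefficients vanish. Different classes contribute different exponents, so $\alpha_i\exp(tQ_i)=0$ for each $i$.

In case (1), let $f$ be a right eigenvector of $Q$ with eigenvalue $\lambda\ne0$. Then
$$(g(t)-g_0)f=\sum_i(\alpha_if)e^{c_i\lambda t}-g_0f$$
has $m+1$ exponents, so every $\alpha_if$ is zero. These eigenvectors and $\one$ span $\mathbb R^k$, so $\alpha_i=0$.
\end{proof}

\begin{ex}
Example 11 of \cite{ALR} is a rate mixture of Jukes--Cantor matrices $Q$ and $20Q$ on a non-ultrametric tree $((a,b),(c,d))$. The sums of log-det distances reported there are $0.973$ for $ab|cd$, $0.996$ for $ac|bd$, and $0.952$ for $ad|bc$.

Attach an outgroup consisting of two sister clades, each with three taxa at distinct depths. Whatever its other edge lengths and population sizes, Proposition \ref{prop:explicit} and Theorem \ref{thm:main} give
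$$d_R(a,b)+d_R(c,d)<d_R(a,c)+d_R(b,d)=d_R(a,d)+d_R(b,c).$$
\end{ex}

With several reference pairs, the numbers of classes that they can handle multiply.

\begin{thm}\label{thm:generic}
Suppose $\prod_lb_l\ge m$ and $\prod_lb'_l\ge m$. Then $R$ separates the classes for generic rate matrices and reference depths. The same is true within the proportional mixtures, and within the rate mixtures of any fixed $Q$.

In particular, $\lceil\log_4m\rceil$ pairs of 5-taxon sets, or $10\lceil\log_4m\rceil$ taxa in all, generically suffice.
\end{thm}

\begin{proof}
The rank of $\phi$ equals that of the stack of the matrices $\Phi$ of the $m$ classes, and the latter is analytic in the parameters. So it is enough to find, for each $Q$, one rate mixture for which $\phi$ has full row rank. The same argument then applies to $\psi$.

Take the columns of $H_0$ to be right eigenvectors of $Q$, with non-zero eigenvalues $\lambda_1,\dots,\lambda_{k-1}$. Let $t_{l,\beta}$ be the depth of $x_{l,\beta}$. Multiply $\phi$ on the right by $\bigotimes_l(I_{b_l}\otimes H_0)$. After rows and columns are reordered, the result is block diagonal, with one block for each $j\in\{1,\dots,k-1\}^s$. This block has a row for each class $i$ and a column for each $\beta\in\prod_l\{1,\dots,b_l\}$. Its entries are $\gamma_\beta(c_i)$, where
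$$\gamma_\beta(c)=\prod_{l=1}^s\Big(e^{c\lambda_{j_l}t_{l,\beta_l}}-e^{c\lambda_{j_l}t_{l,0}}\Big).$$

Choose the depths so that, for each $j$, the sums $\sum_l\lambda_{j_l}t_{l,\beta_l}$ are distinct as $\beta$ ranges over $\prod_l\{0,\dots,b_l\}$. This excludes finitely many hyperplanes. When the products are expanded, the exponential with all indices $\beta_l\ge1$ occurs in $\gamma_\beta$ and in none of the other functions of the block. So the $\gamma_\beta$ are linearly independent on $(0,\infty)$.

There are at least $m$ of these functions, so the block has rank $m$ for some $c_1,\dots,c_m$, and hence for generic ones. A generic choice works for all blocks at once, and then $\phi$ has rank $mh$.
\end{proof}

\section{Species trees with no known outgroup}\label{sec:unknown}

When the tree has enough large clades, reference sets can be found from the data. As in \cite{AR,RS}, we first locate splits with large sides by ranks of matrices. The block log-det distance then resolves the rest.

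Fix $m$, and call a set of taxa \emph{large} if it has at least $m+2$ elements. The \emph{pendant lengths} of a mixture are the numbers $t^i_{ux}$, where $x$ is a leaf with parent $u$. In this section, genericity refers only to the pendant lengths. All other parameters are fixed and arbitrary.

For disjoint taxon sets $V$ and $V'$, let $B(V,V')=\E[\xi\eta^T]$ be formed from their contrasts as in Section \ref{subsec:dist}, with $s=1$, wherever these sets lie in the tree.

\begin{lemma}\label{lem:rank}
Let $V$ and $V'$ be disjoint large sets.
\begin{enumerate}
\item If $V$ or $V'$ is a clade, then $\rank B(V,V')\le m(k-1)$, and equality holds generically.
\item If $\sigma$ displays a quartet $ab|a'b'$ with $a,a'\in V$ and $b,b'\in V'$, then generically $\rank B(V,V')>m(k-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $V$ is a clade. In each pairwise probability contributing to $B(V,V')$, the lineage from $V$ is alone until it reaches the root of $V$. As in Lemma \ref{lem:factor}, each class contributes a matrix with a left factor $\phi_i^T$, which has $k-1$ columns. This gives the upper bound. The case of $V'$ is symmetric.

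For the lower bounds, first consider one class. Let $f_1,\dots,f_{k-1}$ be right eigenvectors of $Q$ for the non-zero eigenvalues $\lambda_j$, orthonormal with respect to $\pi$, and put $u_j=\diag(\pi)f_j$. By reversibility,
$$C_{xx'}:=F_{xx'}-\pi^T\pi=\sum_{j=1}^{k-1}\theta_j(x,x')\,u_ju_j^T,\qquad\theta_j(x,x')=\E\big[e^{\lambda_jD}\big]>0,$$
where $D$ is the integrated rate along the gene tree path from $x$ to $x'$. Thus $C_{xx'}$ has rank $k-1$. It tends to 0 as the pendant length of $x$ or of $x'$ tends to infinity. The terms $\pi^T\pi$ cancel from the contrasts, so $B(V,V')$ may be computed from the matrices $C^i_{xx'}$.

List $V$ as $x_0,x_1,\dots$ and $V'$ as $x'_0,x'_1,\dots$. The order does not affect the rank. In class $i$, send all pendant lengths to infinity except those of $x_i$ and $x'_i$. The limit of $B(V,V')$ has diagonal blocks $w_iC^i_{x_ix'_i}$ and is otherwise zero, so its rank is $m(k-1)$. The rank is at least this large for some finite pendant lengths, and hence generically. This proves (1).

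For (2), order the sets so that $(x_1,x_{m+1})=(a,a')$ and $(x'_1,x'_{m+1})=(b,b')$. Take the same limit, but in class 1 keep the pendant lengths of all four of these taxa finite. The block for class 1 becomes $w_1\sum_j\Theta_j\otimes u_ju_j^T$, where
$$\Theta_j=\begin{pmatrix}\theta_j(a,b)&\theta_j(a,b')\\ \theta_j(a',b)&\theta_j(a',b')\end{pmatrix}.$$
Its rank is $\sum_j\rank\Theta_j$, which exceeds $k-1$ unless every $\Theta_j$ is singular. But $\det F_{xx'}$ is a fixed multiple of $\prod_j\theta_j(x,x')$, so in that event class 1 would satisfy
$$\det F_{ab}\det F_{a'b'}=\det F_{ab'}\det F_{a'b}.$$
This contradicts the strict 4-point inequality given by Theorem \ref{thm:main} for $s=0$ and one class.
\end{proof}

\begin{thm}\label{thm:whole}
Suppose each of the two clades at the root of $\sigma$ contains two disjoint large clades. Under $\mathcal N_m$ with generic pendant lengths, the unrooted topology of $\sigma$ can be computed from $m$ and the 4-taxon pattern distributions.
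\end{thm}

\begin{proof}
Assume the finitely many generic conclusions of Lemma \ref{lem:rank}. Call a bipartition $V|V'$ of $X$ \emph{deep} if both sides are large. If it is a split of $\sigma$, then one side is a clade. If it is not, then $\sigma$, being binary, displays a quartet as in part (2) of the lemma. So the ranks of the matrices $B(V,V')$ determine the deep splits of $\sigma$. Both root clades are large, so these are exactly the splits defined by the large clades other than $X$.

Call a side of a deep split \emph{terminal} if it properly contains no other such side. The complement of a clade other than $X$ contains a root clade, so it is not terminal. The terminal sets are therefore the minimal large clades.

Next, partition $X$ into \emph{pieces}, with two taxa in the same piece if no deep split separates them. Two taxa share a piece exactly when the smallest large clades containing them coincide. Hence each piece is either a terminal set, or a clade that is not large and has a large sister. Every clade that is not large lies within a piece. It remains only to determine the rooted triples within each piece $K$.

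A \emph{trial} for $K$ consists of two distinct terminal sets $V,V'$ other than $K$, and a taxon $o\notin K\cup V\cup V'$. The matrix $B(V,V')$ has rank $r=m(k-1)$. Choose an invertible $r\times r$ submatrix of it, and keep only the corresponding coordinates of $\xi$ and $\eta$. For taxa $x,y\in K\cup\{o\}$, let $\widetilde B_{xy}$ be the resulting $kr\times kr$ matrix $\E[\ee(x)\ee(y)^T\otimes\xi\eta^T]$. We claim that distinct $a,a',b\in K$ form the rooted triple $((a,a'),b)$ if and only if
\begin{equation}\label{eq:trial}
\det\widetilde B_{ab}\,\det\widetilde B_{a'o}=\det\widetilde B_{a'b}\,\det\widetilde B_{ao}
\end{equation}
in every trial.

Suppose the triple is $((a,a'),b)$. Let $v=\MRCA(a,a')$, $x\in\{a,a'\}$ and $y\in\{b,o\}$. In each pattern probability contributing to $\widetilde B_{xy}$, the lineage of $x$ is alone until $v$, and the lineage from $V$ is alone until the root of $V$. By (F3),
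$$\widetilde B_{xy}=\sum_i(M^i_{vx}\otimes\phi_i)^T\,\Gamma^i_y,$$
where $\phi_i$ is now of size $(k-1)\times r$ and $\Gamma^i_y$ does not depend on $x$. Stacking as in Lemma \ref{lem:sum} writes this as a product of three square matrices. So $\det\widetilde B_{xy}$ is $\prod_i(\det M^i_{vx})^{k-1}$ times a factor independent of $x$, and \eqref{eq:trial} follows.

Suppose instead that the triple is one of the other two. Let $A$ be the root clade containing $K$. By hypothesis $A\ne K$, so we may choose $o\in A\setminus K$. Choose $V$ and $V'$ in the other root clade. They form a reference system for $A$ that separates the classes. The stacks $\phi$ and $\psi$ keep full row rank on the chosen coordinates, so \eqref{eq:logpdet} holds for $\ln|\det\widetilde B_{xy}|$, with a different constant. Equation \eqref{eq:trial} would then give
$$d_R(a,b)+d_R(a',o)=d_R(a',b)+d_R(a,o).$$
But $\sigma$ displays $ab|a'o$ or $a'b|ao$, so by Theorem \ref{thm:main} one side is strictly smaller than the other.
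\end{proof}

Trees with as few as $4m+8$ taxa satisfy the hypothesis of this theorem.

\section{A lower bound on the number of outgroup taxa}\label{sec:lower}

The logarithmic growth in Theorem \ref{thm:generic} cannot be improved, even by methods that use the full pattern distribution. The argument passes through star trees, as in the analysis of 2-state mixtures in \cite{MMS}.

Suppose there are $n$ taxa. Let $\mathcal L$ be the affine space of real $k\times\dots\times k$ arrays, with one index for each taxon, whose entries sum to 1 and whose 2-taxon marginals are all symmetric. By reversibility, $\mathcal L$ contains every pattern distribution of $\mathcal N_m$. A \emph{star distribution} is the pattern distribution of one GTR process on the star tree, with edge lengths $t_x>0$ and no coalescent.

\begin{lemma}\label{lem:span}
The affine span of the star distributions is $\mathcal L$.
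\end{lemma}

\begin{proof}
Let $\Lambda$ be a linear functional that vanishes on all star distributions. We show that it vanishes on $\mathcal L$.

Take a positive distribution $\pi$ and a $\pi$-orthonormal basis $f_0=\one,f_1,\dots,f_{k-1}$, and put $u_j=\diag(\pi)f_j$. Let $\lambda_0=0$, and let $\lambda_1,\dots,\lambda_{k-1}$ be distinct and close to $-1$. Then $Q=\sum_j\lambda_jf_ju_j^T$ is close to $\one\pi-I$, and is a GTR matrix. Its star distributions are
$$\sum_{j\in\{0,\dots,k-1\}^X}\exp\Big(\sum_x\lambda_{j_x}t_x\Big)\,\kappa(j)\,\bigotimes_xu_{j_x},\qquad\kappa(j)=\sum_{y=1}^k\pi_y\prod_xf_{j_x}(y).$$
The exponentials are linearly independent, so $\Lambda(\bigotimes_xu_{j_x})=0$ whenever $\kappa(j)\ne0$. We use this in three ways.

First, $\kappa(0)=1$. So $\Lambda$ vanishes on $\pi^{\otimes n}$ for every positive $\pi$.

Second, $\kappa(j)=1$ if two entries of $j$ equal 1 and the rest are 0. Up to scale, $u_1$ can be any non-zero vector whose entries sum to 0. So $\Lambda$ vanishes on all symmetric tensors formed from such vectors in two given positions, with $u_0$ in the remaining positions.

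Third, for suitable $\pi$ and basis, $\kappa(j)\ne0$ whenever $j$ has $d\ge3$ non-zero entries. Let $\pi_1=\varepsilon$, and let the other entries of $\pi$ be equal. The matrix with entries $\sqrt{\pi_y}f_j(y)$ is orthogonal, so $\sum_{j\ge1}f_j(1)^2=1/\varepsilon-1$. We may choose the basis so that $f_1(1)=\dots=f_{k-1}(1)>0$. As $\varepsilon\to0$, the term $y=1$ of $\kappa(j)$ grows like $\varepsilon^{1-d/2}$. The other terms stay bounded, since $|f_j(y)|\le\pi_y^{-1/2}$. Fix a sufficiently small $\varepsilon$ and this basis.

Now let $P\in\mathcal L$. Its 1-taxon marginals are all equal. By subtracting a linear combination of $n$th tensor powers of positive distributions, we may make them zero. This changes neither $\Lambda(P)$ nor the symmetry of the 2-taxon marginals. Expand the result in the basis $\bigotimes_xu_{j_x}$. Terms with fewer than two non-zero indices are absent. The terms whose non-zero indices occupy two given positions form the marginal for those positions, which is symmetric. The second and third observations now give $\Lambda(P)=0$.
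\end{proof}

\begin{thm}\label{thm:lower}
Let $\sigma$ and $\sigma'$ be any two species trees on the same $n$ taxa, with any edge lengths and population functions, and let $m\ge k^n$. Consider $\mathcal N_m$ with rate functions constant on each edge. For a non-empty open set of weights, rate matrices and rates on $\sigma$, the pattern distribution also arises on $\sigma'$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:span}, some $d+1$ star distributions span a full-dimensional simplex in $\mathcal L$, where $d+1=\dim\mathcal L+1\le m$.

On either species tree, each star distribution is a limit of single-class distributions. To see this, match the pendant lengths and send the rates on all other edges to 0. Gene trees have finite height almost surely, so the probability of a substitution above the pendant edges tends to 0.

We can therefore choose $d+1$ single-class distributions on $\sigma$, and $d+1$ on $\sigma'$, whose two simplices contain a common non-empty open set $U\subset\mathcal L$ in their interiors. Repeating classes if necessary, every point of $U$ arises from $\mathcal N_m$ on both trees. The parameterization on $\sigma$ is a continuous map into $\mathcal L$, so the preimage of $U$ is open and non-empty.
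\end{proof}

Apply this to two trees that differ only in the unrooted topology of a 4-taxon ingroup. If there are at most $\log_km-4$ outgroup taxa, then the ingroup topology is not generically identifiable, however the outgroup is arranged. For DNA, the number of outgroup taxa needed thus lies between $\log_4m-4$ and $10\lceil\log_4m\rceil$.

\section{Discussion}\label{sec:disc}

For the ordinary log-det distance, the guarantees of \cite{ALR} require either an ultrametric species tree or a single substitution class. A reference system that separates the classes removes both requirements, and leaves the ingroup's shape, rates and population history unrestricted. It does so by using the same feature that causes the ordinary distance to fail. Reference taxa at different depths see the classes differently, while a clocklike reference set gives contrasts with no signal (Remark \ref{rem:inv}).

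Our results establish identifiability and consistency, and we have not studied performance on finite data. The matrices $\phi$ and $\psi$ are of Vandermonde type. They will be poorly conditioned when classes are similar or reference depths are close. A rare class also counts as much in $d_R$ as a common one. We therefore expect the distance to be useful mainly for long alignments with few, well-separated classes. Its hypotheses have consequences that can be checked on data: each $B_{ab}$ must have $k$ times the rank of $B$, and the 4-point equalities must hold.

Two cases remain open. Theorem \ref{thm:whole} does not cover very unbalanced trees such as caterpillars, which have no two disjoint large clades. Also, the number of classes must be finite. Discretized $\Gamma$ distributions of rates are covered by Proposition \ref{prop:explicit}, but continuous ones are not. It would be useful to know for which continuous mixtures $d_R$ approaches a tree metric as the reference system grows.

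\end{document}
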